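\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{rema}[theo]{Remark}
\numberwithin{equation}{section}

\newcommand{\Rb}{\mathbb R}
\newcommand{\Xc}{\mathcal X}
\newcommand{\Yc}{\mathcal Y}
\newcommand{\Tc}{\mathcal T}
\newcommand{\Dc}{\mathcal D}

\begin{document}

\title[A short proof of von Neumann's inequality for tensors]
{A short proof of von Neumann's inequality for tensors, with a corrected equality case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The scalar product of two real tensors is at most that of their mode-$d$ spectra. Chr\'etien and Wei showed that equality in all modes forces a common block diagonal form with proportional blocks. We give a short proof of both facts, based on the singular vectors of the sum of the two tensors. It assumes neither the matrix inequality nor its equality case. We also prove the converse under a sign and ordering condition on the blocks, which is necessary and is missing from the original statement.
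\end{abstract}

\maketitle

\section{Introduction}
This note gives a short proof of the tensor version of von Neumann's inequality. For real matrices $X$ and $Y$ of the same size, with nonincreasing vectors of singular values $\sigma(X)$ and $\sigma(Y)$, von Neumann \cite{vN} proved that
\[
\langle X,Y\rangle\le\langle\sigma(X),\sigma(Y)\rangle .
\]
A pair of real tensors satisfies one such inequality for each mode. Chr\'etien and Wei \cite{CW} showed that if all of them are equalities, then in suitable orthonormal bases the two tensors are block diagonal with proportional blocks. They used the result in \cite{CW2,CW3} to study subdifferentials of tensor norms.

Their proof, the only one we know, starts from the equality case for matrices and deduces that corresponding slices of the two core tensors are proportional. It then compares the multilinear ranks of the two tensors, separates cases accordingly, and groups the indices by ratios of singular values. We keep their idea of passing through proportional slices, but simplify what comes before and after. We use bases in which a matricization of the \emph{sum} of the two tensors is diagonal. The off-diagonal entries of the two summands are then opposite, so they contribute minus a sum of squares to the scalar product. This gives the inequality and the proportionality of the slices at once. The blocks are then read off from the entries, without ranks or division by singular values.

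Decomposing the sum is a known device for matrices; see Lewis \cite[\S2]{Lewis} and Borwein and Lewis \cite[\S1.2]{BL}. There it serves to deduce the equality case from the inequality, which is taken as known. Here we only need a bound on diagonal entries, which is proved in a few lines from the singular value decomposition (SVD).

The result is Theorem \ref{main}. It contains the inequality and the ``only if'' part of the main theorem of \cite{CW} in full. The ``if'' part is false as stated in \cite{CW}, because the blocks must also satisfy a sign and ordering condition (Remark \ref{counter}). We prove it under that condition, and show that the condition cannot be weakened.

\section{Facts about tensors}
We work with tensors in $\Rb^{n_1\times\cdots\times n_D}$, where $D\ge2$. (For $D=1$, the inequality is that of Cauchy--Schwarz, and its equality case gives a single block.)

\subsection{Notation and operations}
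We write $i=(i_1,\ldots,i_D)$ and $\langle\Xc,\Yc\rangle=\sum_i\Xc_i\Yc_i$, and $\|\cdot\|$ is the associated norm. Two arrays are \emph{proportional} if both are multiples of one array; either may be zero. The \emph{slice} $\Tc_{i_d=k}$ consists of the entries of $\Tc$ with $i_d=k$. Listed in lexicographic order, they form the $k$th row of the \emph{matricization} $\Tc_{(d)}$. The product $\Tc\times_dW$ is defined by $(\Tc\times_dW)_{(d)}=W\Tc_{(d)}$. For orthogonal matrices $W^{(1)},\ldots,W^{(D)}$, we have
\begin{equation}\label{change}
\bigl(\Tc\times_1W^{(1)}\cdots\times_DW^{(D)}\bigr)_{(d)}=W^{(d)}\,\Tc_{(d)}\,K,
\end{equation}
where $K$, the Kronecker product of the $(W^{(e)})^t$ with $e\ne d$, is orthogonal and independent of $\Tc$.

\subsection{The spectrum}
For $A\in\Rb^{m\times n}$, the vector $\sigma(A)\in\Rb^m$ lists the square roots of the eigenvalues of $AA^t$ in nonincreasing order. These are the singular values of $A$, padded with zeros if $m>n$. The \emph{mode-$d$ spectrum} of $\Tc$ is $\sigma^{(d)}(\Tc)=\sigma(\Tc_{(d)})$, as in \cite{DDV}. Its norm is $\|\Tc\|$. By \eqref{change}, orthogonal changes of bases preserve scalar products and spectra.

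The following bound is a classical consequence of Fan's inequalities \cite{Fan}. We prove it directly by summation by parts, a method that Grigorieff \cite{Gri} used for von Neumann's inequality.

\begin{lemm}\label{diag}
If $A,B\in\Rb^{m\times n}$, then $\sum_kA_{kk}B_{kk}\le\langle\sigma(A),\sigma(B)\rangle$.
\end{lemm}

\begin{proof}
All summation indices run up to $r=\min(m,n)$. Take an SVD $A=\sum_ja_ju_jv_j^t$, with $a_1\ge\cdots\ge a_r\ge a_{r+1}:=0$. Then
\[
A=\sum_p(a_p-a_{p+1})P_p,\qquad\text{where }P_p=\sum_{j\le p}u_jv_j^t .
\]
We have $|(P_p)_{kk}|\le1$, since $P_p$ has operator norm $1$, and $\sum_k|(P_p)_{kk}|\le\sum_{j\le p}\|u_j\|\|v_j\|=p$. Write $B=\sum_q(b_q-b_{q+1})Q_q$ in the same way. These bounds give $\sum_k(P_p)_{kk}(Q_q)_{kk}\le\min(p,q)$. Since $\min(p,q)$ counts the $j$ with $j\le p$ and $j\le q$,
\[
\sum_kA_{kk}B_{kk}\le\sum_{p,q}(a_p-a_{p+1})(b_q-b_{q+1})\min(p,q)=\sum_ja_jb_j.\qedhere
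\]
\end{proof}

\section{Main result}
\subsection{The theorem}

\begin{defi}\label{form}
A \emph{common block form} of $\Xc$ and $\Yc$ is a representation
\begin{align*}
\Xc&=\Dc(\Xc)\times_1W^{(1)}\cdots\times_DW^{(D)},\\
\Yc&=\Dc(\Yc)\times_1W^{(1)}\cdots\times_DW^{(D)},
\end{align*}
with orthogonal $W^{(d)}\in\Rb^{n_d\times n_d}$, together with a partition of each $\{1,\ldots,n_d\}$ into consecutive nonempty intervals $I_{d,1},\ldots,I_{d,L}$, such that
\begin{itemize}
\item $\Dc(\Xc)$ and $\Dc(\Yc)$ vanish outside the $L$ boxes $I_{1,l}\times\cdots\times I_{D,l}$;
\item for each $l$, their restrictions $\Dc_l(\Xc)$ and $\Dc_l(\Yc)$ to the $l$th box are proportional.
\end{itemize}
Let $x^{(d)}\in\Rb^{n_d}$ be the concatenation of $\sigma^{(d)}(\Dc_1(\Xc)),\ldots,\sigma^{(d)}(\Dc_L(\Xc))$, and define $y^{(d)}$ likewise from $\Yc$. The form is \emph{ordered} if, for all $l$, $d$, $j$ and $k$,
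\begin{equation}\label{ordered}
\langle\Dc_l(\Xc),\Dc_l(\Yc)\rangle\ge0
\qquad\text{and}\qquad
\bigl(x^{(d)}_j-x^{(d)}_k\bigr)\bigl(y^{(d)}_j-y^{(d)}_k\bigr)\ge0 .
\end{equation}
\end{defi}

\begin{theo}\label{main}
Let $D\ge2$. Any two tensors $\Xc,\Yc\in\Rb^{n_1\times\cdots\times n_D}$ satisfy
\begin{equation}\label{vn}
\langle\Xc,\Yc\rangle\le\langle\sigma^{(d)}(\Xc),\sigma^{(d)}(\Yc)\rangle,\qquad d=1,\ldots,D.
\end{equation}
All $D$ inequalities are equalities if and only if $\Xc$ and $\Yc$ have an ordered common block form. In that case, every common block form of $\Xc$ and $\Yc$ is ordered.
\end{theo}

\begin{rema}\label{counter}
The statement in \cite{CW} omits \eqref{ordered}, but both of its conditions are needed. If $\Yc=-\Xc\ne0$, there is a common block form with one block, and \eqref{vn} is strict. If $\Xc,\Yc\in\Rb^{2\times\cdots\times2}$ are diagonal with diagonals $(2,1)$ and $(1,2)$, there is a common block form with two pairs of positively proportional blocks, and \eqref{vn} reads $4<5$ in every mode. The last assertion of the theorem shows that no weaker condition can replace \eqref{ordered}.
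\end{rema}

\subsection{Proof of the theorem}

\subsubsection{The inequality}
For each $d$, take an SVD of the sum,
\[
(\Xc+\Yc)_{(d)}=U^{(d)}\Sigma^{(d)}(V^{(d)})^t,
\]
with $U^{(d)}$ and $V^{(d)}$ square and orthogonal. Fix $d$, and set
\[
A=(U^{(d)})^t\Xc_{(d)}V^{(d)},\qquad B=(U^{(d)})^t\Yc_{(d)}V^{(d)}.
\]
Since $A+B=\Sigma^{(d)}$, we have $B_{jk}=-A_{jk}$ for $j\ne k$. As $\langle\Xc,\Yc\rangle=\langle A,B\rangle$, Lemma \ref{diag} gives
\begin{equation}\label{key}
\langle\Xc,\Yc\rangle+\sum_{j\ne k}A_{jk}^2=\sum_kA_{kk}B_{kk}\le\langle\sigma^{(d)}(\Xc),\sigma^{(d)}(\Yc)\rangle .
\end{equation}
This proves \eqref{vn}, and shows that $A$ and $B$ are diagonal when equality holds.

\subsubsection{The ``if'' part}\label{if}
We show that a given common block form is ordered exactly when equality holds in \eqref{vn} for all $d$. This also proves the last assertion of the theorem.

Since $D\ge2$, rows of $\Dc(\Xc)_{(d)}$ that belong to different blocks have disjoint supports. Hence $\Dc(\Xc)_{(d)}\Dc(\Xc)_{(d)}^t$ is block diagonal with blocks $\Dc_l(\Xc)_{(d)}\Dc_l(\Xc)_{(d)}^t$, and $\sigma^{(d)}(\Xc)$ is the nonincreasing rearrangement of $x^{(d)}$. The same holds for $\Yc$ and $y^{(d)}$. If $\Dc_l(\Xc)=\alpha\Tc$ and $\Dc_l(\Yc)=\beta\Tc$, the mode-$d$ spectra of these two blocks have scalar product $|\alpha\beta|\,\|\Tc\|^2$. Therefore
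\begin{align*}
\langle\Xc,\Yc\rangle=\sum_l\langle\Dc_l(\Xc),\Dc_l(\Yc)\rangle
&\le\sum_l\bigl|\langle\Dc_l(\Xc),\Dc_l(\Yc)\rangle\bigr|\\
&=\langle x^{(d)},y^{(d)}\rangle\le\langle\sigma^{(d)}(\Xc),\sigma^{(d)}(\Yc)\rangle .
\end{align*}
The first inequality is an equality exactly under the first condition in \eqref{ordered}. The second is the rearrangement inequality for real numbers, and is an equality exactly under the second condition. Indeed, if that condition fails for $j,k$, exchanging $y^{(d)}_j$ and $y^{(d)}_k$ strictly increases the scalar product. If it holds, a permutation that sorts $x^{(d)}+y^{(d)}$ sorts both vectors.

\subsubsection{The ``only if'' part}
Suppose that equality holds in \eqref{vn} for all $d$. If $\Xc=\Yc=0$, one block suffices, so we exclude this case. Put
\[
\Xc'=\Xc\times_1(U^{(1)})^t\cdots\times_D(U^{(D)})^t,
\]
and define $\Yc'$ from $\Yc$ with the same matrices. For each $d$, \eqref{change} gives $\Xc'_{(d)}=AM$ and $\Yc'_{(d)}=BM$ with the same $M=(V^{(d)})^tK$. By \eqref{key}, $A$ and $B$ are diagonal, so the $k$th rows of $AM$ and $BM$ are proportional for every $k$. In terms of the points $z_i=(\Xc'_i,\Yc'_i)\in\Rb^2$, this says that \emph{the points of any one slice lie on a line through the origin}.

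Let $\ell_1,\ldots,\ell_L$ be the distinct lines spanned by the nonzero $z_i$. Partition $\{1,\ldots,n_d\}$ by putting $k$ in $I_{d,l}$ when $\ell_l$ is the first of these lines to contain all the points of the slice $i_d=k$. If $z_i\ne0$ spans $\ell_l$, it lies on none of the other lines, so $i_d\in I_{d,l}$ for every $d$. Thus the sets $I_{d,l}$ are nonempty, and $\Xc'$ and $\Yc'$ vanish outside the boxes $I_{1,l}\times\cdots\times I_{D,l}$. They are proportional on the $l$th box, because all its points lie on $\ell_l$.

Permute the columns of each $U^{(d)}$ so that the sets $I_{d,l}$ become consecutive intervals, and call the result $W^{(d)}$. This gives a common block form, which is ordered by \S\ref{if}.\qed

\begin{thebibliography}{9}

\bibitem{BL}
J.~M. Borwein and A.~S. Lewis, \emph{Convex analysis and nonlinear optimization: theory and examples}, Springer, New York, 2000.

\bibitem{CW}
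S.~Chr\'etien and T.~Wei, \emph{Von Neumann's inequality for tensors}, arXiv:1502.01616 (2015).

\bibitem{CW2}
S.~Chr\'etien and T.~Wei, \emph{Convex recovery of tensors using nuclear norm penalization}, arXiv:1506.02520 (2015).

\bibitem{CW3}
S.~Chr\'etien and T.~Wei, \emph{On the subdifferential of symmetric convex functions of the spectrum for symmetric and orthogonally decomposable tensors}, arXiv:1606.09471 (2016).

\bibitem{DDV}
L.~De Lathauwer, B.~De Moor, and J.~Vandewalle, \emph{A multilinear singular value decomposition}, SIAM J. Matrix Anal. Appl. \textbf{21} (2000), 1253--1278.

\bibitem{Fan}
K.~Fan, \emph{Maximum properties and inequalities for the eigenvalues of completely continuous operators}, Proc. Nat. Acad. Sci. U.S.A. \textbf{37} (1951), 760--766.

\bibitem{Gri}
R.~D. Grigorieff, \emph{A note on von Neumann's trace inequality}, Math. Nachr. \textbf{151} (1991), 327--328.

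\bibitem{Lewis}
A.~S. Lewis, \emph{Group invariance and convex matrix analysis}, SIAM J. Matrix Anal. Appl. \textbf{17} (1996), 927--949.

\bibitem{vN}
J.~von Neumann, \emph{Some matrix-inequalities and metrization of matrix-space}, Tomsk Univ. Rev. \textbf{1} (1937), 286--300.

\end{thebibliography}

\end{document}
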